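# Real matrix Bingham families: The normalising constant is #P-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix Bingham family has density proportional to $\exp\operatorname{tr}(AXBX^\top)$ over orthogonal matrices $X$. It is the standard exponential family for principal axes and eigenvectors. Over unitary matrices, its normalising constant is given by a determinant, the Harish-Chandra–Itzykson–Zuber formula, which makes likelihood inference tractable to high precision. No such formula is known in the real case. We show that no efficiently computable one exists unless $\mathsf{P}=\mathsf{P}^{\#\mathsf{P}}$. Computing the real normalising constant to $m$ bits is #P-hard, even for diagonal parameters of norm at most one. The same holds for the mean and for the maximum likelihood estimate. Replacing the exponential by a polynomial does not help, since evaluating a moment of $\operatorname{tr}(AXBX^\top)$, or a single zonal polynomial, is also #P-hard. All of these results come from the square root of the Vandermonde determinant, whose branches produce a permanent twisted by powers of $\mathrm{i}$.

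## 1 Introduction

### 1.1 Distributions over frames and their normalising constants

Many learning problems involve an unknown orthonormal frame. The usual model for such a frame is the matrix Bingham distribution (Chikuse, 2003; Hoff, 2009), with normalising constant

$$Z(A,B)=\int_{O(N)}\exp\operatorname{tr}(AXBX^\top)\,dX. \tag{1}$$

Here $A$ and $B$ are real symmetric, and $dX$ is the Haar probability measure. This distribution is the posterior over principal axes in Bayesian PCA, and over eigenvectors when a matrix with known spectrum is observed in Gaussian noise. It is the maximum entropy distribution on matrices with a prescribed spectrum and mean. It also includes the exponential mechanism for private PCA (Chaudhuri et al., 2012).

**Complex frames.** If $O(N)$ is replaced by the unitary group, then (1) equals

$$\Big(\prod_{n=1}^{N-1}n!\Big)\frac{\det(e^{a_jb_k})}{\prod_{j<k}(a_j-a_k)(b_j-b_k)},$$

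where $a$ and $b$ are the spectra of $A$ and $B$ (Harish-Chandra, 1957; Itzykson and Zuber, 1980). This can be evaluated to $m$ bits in time polynomial in $m$ and the input length. Leake and Vishnoi (2020a,b) use such evaluations to fit maximum entropy distributions in polynomial time.

**Real frames.** The classical expression for (1) is an infinite series of zonal polynomials (James, 1964). The standard algorithms for these polynomials and series take time superpolynomial in the degree (Demmel and Koev, 2006; Koev and Edelman, 2006). Attempts to extend the determinant formula have produced expansions and recursions (Brézin and Hikami, 2003; Bergère and Eynard, 2009). As far as we know, it has remained open whether (1), or even one zonal polynomial, can be evaluated in polynomial time.

| Quantity, to $m$ bits | Unitary group | Orthogonal group |
|---|---|---|
| Normalising constant | polynomial time | #P-hard (Theorem 2a) |
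| Mean | polynomial time | #P-hard (Theorem 2b) |
| Maximum likelihood estimate | polynomial time | #P-hard (Theorem 2c) |
| Moments of the trace | polynomial time | #P-hard (Theorem 3) |
| Spherical polynomial | polynomial time (Schur) | #P-hard (zonal, Theorem 4) |

*Table 1: Complex and real matrix Bingham families with bounded parameters. The middle column is known, and the right column is proved here.*

### 1.2 Contributions

In § 3, we state the hardness results in Table 1. They hold near the uniform distribution, where the density is almost constant, so they do not depend on multimodality or low temperature.

In § 4, we describe the reduction. We introduce weighted sums of the coefficients of the square root of the Vandermonde determinant, and show that they count the cuts of a graph. We then recover these sums from (1). The main step continues (1) to negative dimension, where it gives averages over an inverse Wishart matrix. As the degrees of freedom grow, suitably weighted averages converge to derivatives of the square-root Vandermonde.

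Proofs are deferred to the appendices.

**Related works.** We know of no earlier hardness result for evaluating (1) or a zonal polynomial. Neighbouring results, and the sources of the tools we use, are discussed in § 3.3.

## 2 Background

**Notation.** We write $\mathrm{i}$ for the imaginary unit and $\|\cdot\|$ for the Euclidean or Frobenius norm. A vector is identified with the corresponding diagonal matrix. A symmetric polynomial of a matrix is evaluated on its eigenvalues. For partitions of the same integer, $\mu\trianglerighteq\lambda$ denotes dominance, and $m_\mu$ is the monomial symmetric polynomial.

### 2.1 Computation to high precision

Dimensions, degrees, partitions and the precision $m$ are written in unary. Rational numbers are written in binary. Relative to a fixed oracle, a number depending on an input is *accessible* if it can be approximated within $2^{-m}$ in time polynomial in $m$ and the input length. Computing a quantity is *#P-hard* if an oracle for its $2^{-m}$-approximations allows every #P problem to be solved in polynomial time.

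**Interpolation.** Suppose a polynomial has degree at most $D$, and its values are accessible at $D+1$ distinct rationals of polynomial length. Then its coefficients are accessible, because the inverse Vandermonde matrix has entries of polynomial length. Our reductions nest this step a bounded number of times.

### 2.2 Zonal polynomials

We need the following facts (Muirhead, 1982, Chapter 7; Macdonald, 1995, VI.10 and VII.3). Put $(v)_\lambda=\prod_j\prod_{n=0}^{\lambda_j-1}\big(v-\tfrac{j-1}{2}+n\big)$.

**(Z1)** The zonal polynomials $C_\lambda$ with at most $\ell$ parts form a homogeneous basis of the symmetric polynomials in $\ell$ variables. Those with more parts vanish. They are unchanged by appending zero variables, have nonnegative coefficients, and satisfy $\sum_{|\lambda|=d}C_\lambda(Y)=(\operatorname{tr}Y)^d$.

**(Z2)** We have $C_\lambda(I_N)=\gamma_\lambda\,(N/2)_\lambda$, with $\gamma_\lambda>0$ independent of $N$, and

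$$M_d(A,B):=\int_{O(N)}\big(\operatorname{tr}AXBX^\top\big)^d\,dX=\sum_{|\lambda|=d}\frac{C_\lambda(A)C_\lambda(B)}{\gamma_\lambda\,(N/2)_\lambda},$$

where $\lambda$ has at most $N$ parts.

**(Z3)** As formal power series,

$$\prod_{n,j}(1-a_ny_j)^{-1/2}=\sum_\lambda\frac{C_\lambda(a)C_\lambda(y)}{|\lambda|!\,\gamma_\lambda}.$$

**(Z4)** We have $C_\lambda=k_\lambda P_\lambda$, where $P_\lambda$ is $m_\lambda$ plus terms lower in dominance. The positive rationals $k_\lambda$ and $\gamma_\lambda$ are explicit products, computable in polynomial time. In $\ell$ variables, $P_\lambda$ is an eigenfunction of

$$\mathcal H=\sum_j(y_j\partial_j)^2+\frac12\sum_{j<k}\frac{y_j+y_k}{y_j-y_k}(y_j\partial_j-y_k\partial_k),$$

with eigenvalue $E_\lambda=\sum_j\lambda_j^2+\frac12\sum_j(\ell+1-2j)\lambda_j$.

### 2.3 Wishart matrices

Fix $b_1>\dots>b_\ell>0$ and $B=\operatorname{diag}(b)$. For an integer $u\ge\ell$, let $S_u$ be the average of $2u$ independent matrices $yy^\top$ with $y\sim\mathcal N(0,B^{-1})$. Its eigenvalues $s_1<\dots<s_\ell$ have density proportional to

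$$\prod_{j<k}(s_k-s_j)\prod_j s_j^{u-(\ell+1)/2}\int_{O(\ell)}e^{-u\operatorname{tr}(BX\operatorname{diag}(s)X^\top)}\,dX \tag{2}$$

(Muirhead, 1982, Chapter 3). For $u>\lambda_1+(\ell-1)/2$, a formula of Khatri (1966) gives

$$\mathbb E\,C_\lambda(S_u^{-1})=\frac{(-u)^{|\lambda|}\,C_\lambda(b)}{\big(\frac{\ell+1}{2}-u\big)_\lambda}. \tag{3}$$

See also Muirhead (1982, § 7.2). The denominator in (3) is the one in (Z2), taken at the negative dimension $N=\ell+1-2u$.

## 3 Real matrix Bingham families

**Definition 1 (Real matrix Bingham family).** Fix a symmetric $N\times N$ matrix $B$. The family consists of the densities $p(X\mid A)=\exp\operatorname{tr}(AXBX^\top)/Z(A,B)$ on $O(N)$, indexed by symmetric $A$.

The sufficient statistic is $XBX^\top$, and we call $\mathbb E_A[XBX^\top]$ the mean. In matrix denoising it is the Bayes estimator under squared loss. If $B$ is not scalar, then $\log Z$ is strictly convex on traceless $A$. The maximum likelihood estimate is then the unique traceless $A$, when one exists, whose mean equals the sample average of the statistic.

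### 3.1 Normalising constant, mean and maximum likelihood

**Theorem 2.** *Each of the following problems is #P-hard, even when all input matrices are diagonal, rational and of Frobenius norm at most one.*

- *(a) Given $A$ and $B$, compute $Z(A,B)$.*
- *(b) Given $A$ and $B$, compute the mean $\mathbb E_A[XBX^\top]$.*
- *(c) Given a non-scalar $B$, and a matrix $Y$ promised to be the mean at some traceless diagonal $A$ with $\|A\|\le1$, compute $A$.*

**Remark.** Under these norm bounds, Monte Carlo estimates $Z(A,B)$ within $\varepsilon$ from $O(\varepsilon^{-2})$ samples. Theorem 2 excludes running time polynomial in $\log(1/\varepsilon)$, which is what the determinant formula provides. It does not exclude efficient sampling or randomised approximation schemes. Our instances also use a $B$ with many distinct eigenvalues, so they say nothing about the case where $B$ is a projection.

### 3.2 Polynomial families

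One way to avoid an exponential integral is to use a polynomial density. For $B$ of rank one, Ge et al. (2021) normalise high powers of the quadratic form exactly, and ask whether their technique extends to higher rank. For general $B$, exact normalisation is intractable.

**Theorem 3.** *Computing $M_d(A,B)$ from $d$ and nonnegative diagonal rational matrices $A,B$ is #P-hard.*

A second polynomial family has density proportional to $\prod_k\det\big((X^\top AX)_{[k]}\big)^{\lambda_k-\lambda_{k+1}}$. Here $A$ is positive definite and $[k]$ denotes the leading $k\times k$ block. Its normalising constant is $C_\lambda(A)/C_\lambda(I_N)$.

**Theorem 4.** *Computing $C_\lambda(a)$ from a partition $\lambda$ and a vector $a$ of positive rationals is #P-hard.*

### 3.3 Other considerations and related work

**Symmetric polynomials.** The coefficients of Schur polynomials are #P-hard (Narayanan, 2006), although their values are determinants. Hardness of coefficients therefore does not imply Theorem 4. Closer to our result, Curticapean et al. (2022) show that certain monomial symmetric polynomials are VNP-hard. Like them, we treat algebraically independent symmetric functions as free parameters. Lemma 8 is a numerical version of the root-perturbation argument of Bläser and Jindal (2019).

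**Twisted permanents.** The sum in Lemma 6 is the $q$-permanent (Bapat and Lal, 1994) at $q=\mathrm{i}$. Hung and Kuo (2023) prove hardness results at roots of unity of odd prime power order. We give a direct proof for $q=\mathrm{i}$. Its last step is the graph-state expression for the Ising model (Van den Nest et al., 2007). Reductions by interpolation go back to Valiant (1979).

**Asymptotic formulae.** The square root of the Vandermonde determinant appears in the Laplace approximation of (1) (Anderson, 1965). Phases that count inversions appear in the oscillatory version (Duistermaat et al., 1983). The proof of Theorem 4 takes a limit of an expansion studied by Lassalle and Schlosser (2006), and we derive the limit that we need.

**Approximate inference.** Guionnet and Zeitouni (2002) determine the large-$N$ limit of $N^{-2}\log Z$ under a suitable scaling. Leake et al. (2021) sample from the complex family in polynomial time. Neither result evaluates (1) to high precision.

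## 4 Square-root Vandermonde sums

For $|z_1|>\dots>|z_\ell|>0$, using principal square roots, define

$$V(z)=\prod_{j<k}\Big(1-\frac{z_k}{z_j}\Big)^{1/2}=\sum_{\kappa\in\mathbb K}c_\kappa z^\kappa .$$

Here $\mathbb K$ consists of the vectors $\kappa=\sum_{j<k}n_{jk}(e_k-e_j)$ with integers $n_{jk}\ge0$. The *height* of $\kappa$ is $\operatorname{ht}(\kappa)=\sum_j j\kappa_j=\sum_{j<k}(k-j)n_{jk}$. Note that $|\kappa_j|\le\operatorname{ht}(\kappa)$.

**Definition 5 (Square-root Vandermonde sum).** Given $h$ and tables $g_1,\dots,g_\ell:\{-h,\dots,h\}\to\mathbb Q$, put

$$\tau_h(g)=\sum_{\kappa\in\mathbb K,\ \operatorname{ht}(\kappa)=h}c_\kappa\prod_{j}g_j(\kappa_j).$$

### 4.1 Hardness of the sums

For an $\ell\times\ell$ matrix $W$, let $\operatorname{per}_{\mathrm i}(W)=\sum_{\sigma}\mathrm i^{\operatorname{inv}(\sigma)}\prod_jW_{j,\sigma(j)}$. The sum is over permutations, and $\operatorname{inv}$ counts inversions.

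**Lemma 6.** *Computing $\operatorname{per}_{\mathrm i}(W)$ for matrices of Gaussian integers is #P-hard.*

When the variables of $V$ approach the unit circle, $V$ vanishes wherever two of them meet. Each inversion in their order contributes a factor $\mathrm i$. This gives the next lemma.

**Lemma 7.** *If the sums $\tau_h(g)$ are accessible, then so is $\operatorname{per}_{\mathrm i}(W)$. Hence computing $\tau_h(g)$ is #P-hard.*

**Remark.** For the unitary group, the exponent $1/2$ in $V$ becomes $1$ and the factor $\mathrm i$ becomes $-1$. The same construction then yields only a determinant.

### 4.2 Recovering the sums from moments

We first remove the restriction to real spectra.

**Lemma 8.** *Let $F$ be a symmetric polynomial in $D$ variables of degree at most $d$, specified by the input. Suppose that $F$ is accessible at positive rational points, and that its gradient on $[0,D+1]^D$ is at most exponential in a polynomial of the input length. Then $F(a)$ is accessible when $a\in\mathbb C^D$ lists the roots of a given monic rational polynomial.*

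With complex spectra available, (Z3) and (3) turn moments into Wishart averages with an arbitrary polynomial weight.

**Lemma 9.** *Suppose the moments in Theorem 3 are accessible. Let $b$ be rational, and let $G\in\mathbb Q[z]$ satisfy $G(0)=1$ and $\ell\deg G\le D$. Then $\mathbb E\det G(S_u^{-1})$ is accessible for integers $u\ge D+\ell$.*

For polynomials $Q_1,\dots,Q_\ell$ with rational coefficients, and rationals $b_1>\dots>b_\ell>0$, define

$$T(Q,b)=\frac{\big[\prod_jQ_j(z_j\partial_j)\,V\big](b)}{V(b)}.$$

The eigenvalues of $S_u^{-1}$ concentrate at the distinct points $b_j$. A single polynomial $G$ can therefore act on each eigenvalue as a different differential operator.

**Lemma 10.** *If the averages in Lemma 9 are accessible, then so is $T(Q,b)$.*

**Lemma 11.** *If $T(Q,b)$ is accessible, then so is $\tau_h(g)$.*

## 5 Conclusion

Real and complex matrix Bingham families differ in their computational complexity. The real normalising constant, mean and maximum likelihood estimate are #P-hard to compute to high precision (Theorem 2), as are the moments and zonal polynomials in the classical expansion (Theorems 3 and 4). Unless $\mathsf P=\mathsf P^{\#\mathsf P}$, no determinant or Pfaffian of polynomial size with efficiently computable entries represents (1). We have not resolved whether the real family admits polynomial-time sampling or randomised approximation for all pairs of spectra.

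## Appendix A. Proofs for § 3

The lemmas of § 4 are proved in Appendix B, which does not use this appendix.

### A.1 Proof of Theorem 3

Lemmas 9, 10 and 11, applied in turn, make $\tau_h(g)$ accessible from the moments. Lemma 7 completes the proof. ∎

### A.2 Proof of Theorem 2

We show that each oracle makes $M_d(A,B)$ accessible. By homogeneity, assume $\|A\|,\|B\|\le1$. Then $H=\operatorname{tr}(AXBX^\top)$ satisfies $|H|\le1$. If $B$ is scalar then $H$ is constant, so assume that it is not.

**(a)** For $0<\delta\le1/d$,

$$\delta^{-d}\sum_{n=0}^d(-1)^{d-n}\binom dnZ(n\delta A,B)=\int\Big(\frac{e^{\delta H}-1}{\delta}\Big)^d dX.$$

Since $|(e^{\delta H}-1)/\delta-H|\le\delta$, the right side is within $d2^d\delta$ of $M_d(A,B)$. Oracle errors are amplified by at most $(2/\delta)^d$. Polynomially many bits therefore suffice, both for $\delta$ and for the oracle.

**(b)** Let $\varphi(t)=\log Z(tA,B)$. The oracle gives $\varphi'(t)=\operatorname{tr}\big(A\,\mathbb E_{tA}[XBX^\top]\big)$. For complex $|t|\le1/2$, we have $|Z(tA,B)-1|\le e^{1/2}-1$. So $\varphi'$ is analytic and bounded by $5$ on this disc.

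By Cauchy's estimate, if $n\delta\le1/4$, the $n$th forward difference quotient of $\varphi'$ with step $\delta$ is within $5n\delta\,(n+1)!\,4^{n+1}$ of $\varphi^{(n+1)}(0)$. Hence the cumulants $\varphi^{(n)}(0)$ are accessible. The moments follow from the recursion

$$M_d=\sum_{n=1}^d\binom{d-1}{n-1}\varphi^{(n)}(0)\,M_{d-n},$$

which loses only polynomially many bits. This argument needs the mean only for $t$ below any chosen positive threshold of polynomial length.

**(c)** Work on the hyperplane of vectors with sum zero. Let $\mu(a)$ be the diagonal of $\mathbb E_a[XBX^\top]-\frac{\operatorname{tr}B}{N}I$. The off-diagonal entries of the mean vanish by sign symmetry. We have $\mu(0)=0$, and (Z2) with $d=2$ gives

$$D\mu(0)=\sigma^2\,\mathrm{Id},\qquad \sigma^2=\frac{2\,\big\|B-\frac{\operatorname{tr}B}{N}I\big\|^2}{(N-1)(N+2)}.$$

The second derivative of $\mu$ is the third central moment of a vector of norm at most one, so its operator norm is at most $8$. Thus $D\mu$ is within $\sigma^2/4$ of $\sigma^2\mathrm{Id}$, in operator norm, on the ball of radius $r=\sigma^2/32$.

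By the inverse function theorem, the image of this ball contains the ball of radius $3\sigma^2r/4$. There the inverse $\Psi=\mu^{-1}$ has $\sigma^2D\Psi$ within $1/3$ of $\mathrm{Id}$. The oracle evaluates $\Psi$.

Let $\|a\|\le r/4$. On the ball of radius $\sigma^2r/2$, the map $y\mapsto y+\sigma^2(a-\Psi(y))$ is a $\frac13$-contraction into the ball of radius $5\sigma^2r/12$. Its fixed point is $\mu(a)$. Iterating from zero, with rational rounding inside the hyperplane, makes $\mu(a)$ accessible.

Adding a scalar matrix to $A$ does not change the distribution. The mean at $tA$ is therefore accessible for $t\le r/4$, and part (b) applies. ∎

### A.3 Proof of Theorem 4

By Lemma 7, it suffices to make $\tau_h(g)$ accessible. We may assume $h\ge1$.

**Arbitrary weights.** Let $G(z)=\sum_nG_nz^n\in\mathbb Q[z]$ with $G_0=1$. Let $\lambda$ have $\ell$ parts, and put $D=|\lambda|$. Define $a\in\mathbb C^D$ by

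$$\prod_{n=1}^D(1-a_nz)\equiv G(z)^{-2}\pmod{z^{D+1}}. \tag{4}$$

By (Z3) and (Z4), the coefficient $\beta_\lambda(G)$ of $P_\lambda$ in $\prod_{j=1}^\ell G(y_j)$ is $k_\lambda C_\lambda(a)/(D!\,\gamma_\lambda)$. By (Z1), the partial derivatives of $C_\lambda$ at a nonnegative point $x$ are at most $D(\sum_n x_n)^{D-1}$. So Lemma 8 makes $\beta_\lambda(G)$ accessible.

Write $m_\mu=\sum_\lambda c_{\lambda\mu}P_\lambda$. Then

$$\beta_\lambda(G)=\sum_{\mu\trianglerighteq\lambda}c_{\lambda\mu}\prod_{j=1}^{\ell}G_{\mu_j},\qquad c_{\lambda\lambda}=1.$$

**Separating the parts.** For an integer $t>2\ell h$, take $\lambda_j=t(\ell+1-j)$ and

$$G(z)=1+\sum_{j=1}^\ell\sum_{|k|\le h}\eta^{(\ell+1-j)^2}\rho^{jk}g_j(k)\,z^{\lambda_j-k}.$$

Each contributing $\mu$ satisfies $|\mu_j-tw_j|\le h$ for nonincreasing integers $w_j\in\{0,\dots,\ell\}$. It carries the factor $\eta^{\sum_jw_j^2}$.

Since $t>2\ell h$, the relation $\mu\trianglerighteq\lambda$ forces $w\trianglerighteq(\ell,\dots,1)$. By strict convexity, $\sum_jw_j^2\ge\sum_jj^2$, with equality only for $w=(\ell,\dots,1)$. In that case $\mu=\lambda-\kappa$ with $\kappa\in\mathbb K$.

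The coefficient of $\eta^{\sum_jj^2}\rho^h$ in $\beta_\lambda(G)$ is therefore

$$\tau_h^{(t)}=\sum_{\operatorname{ht}(\kappa)=h}c_\kappa(t)\prod_jg_j(\kappa_j),\qquad c_\kappa(t):=c_{\lambda,\lambda-\kappa}.$$

It is accessible by interpolation in $\eta$ and $\rho$, after clearing negative powers of $\rho$.

**A recursion.** Let $\mu=\lambda-\kappa$ with $0<\operatorname{ht}(\kappa)\le h$. For $p>q$, the $(j,k)$ term of $\mathcal H$ sends $y_j^py_k^q+y_j^qy_k^p$ to

$$\frac{p-q}{2}\big(y_j^py_k^q+y_j^qy_k^p\big)+(p-q)\sum_{0<n<p-q}y_j^{p-n}y_k^{q+n}.$$

Any partition $\nu$ between $\lambda$ and $\mu$ has $|\nu_j-\lambda_j|\le h$. So $\nu_j$ cannot equal $\mu_{j'}$ for $j'\ne j$. It follows that, for $\nu\neq\mu$ in this range, $m_\nu$ occurs in $\mathcal Hm_\mu$ exactly when $\nu=\mu-n(e_j-e_k)$ with $j<k$ and $n\ge1$. Its coefficient is then $\mu_j-\mu_k$.

Now take the coefficient of $P_\lambda$ in $\mathcal Hm_\mu$, which equals $E_\lambda c_{\lambda\mu}$. Since $E_\mu-E_\lambda=(2t+1)\operatorname{ht}(\kappa)+\|\kappa\|^2$, we obtain

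$$\big((2t+1)\operatorname{ht}(\kappa)+\|\kappa\|^2\big)\,c_\kappa(t)=-\sum_{j<k}\sum_{n\ge1}\big(t(k-j)-\kappa_j+\kappa_k\big)\,c_{\kappa-n(e_k-e_j)}(t). \tag{5}$$

Here $c_0(t)=1$, and terms with index outside $\mathbb K$ are zero.

**The limit.** By induction on the height, each $c_\kappa(t)$ converges as $t\to\infty$. The limits satisfy

$$\operatorname{ht}(\kappa)\,c_\kappa(\infty)=-\frac12\sum_{j<k}(k-j)\sum_{n\ge1}c_{\kappa-n(e_k-e_j)}(\infty).$$

Applying $\sum_jjz_j\partial_j$ to $V$ shows that its coefficients satisfy the same recursion. Hence $c_\kappa(\infty)=c_\kappa$, and $\tau_h^{(t)}\to\tau_h(g)$.

Let $\Lambda(t)=\prod_{q=1}^h\prod_{r=0}^{\ell h^2}\big((2t+1)q+r\big)$. Each use of (5) lowers the height, so $\Lambda(t)\tau_h^{(t)}$ is a polynomial in $t$. Because the limit is finite, its degree is at most $\deg\Lambda$. We interpolate it at $\deg\Lambda+1$ consecutive integers above $2\ell h$. Its coefficient of $t^{\deg\Lambda}$, divided by the leading coefficient of $\Lambda$, is $\tau_h(g)$. ∎

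## Appendix B. Proofs for § 4

### B.1 Proof of Lemma 6

Counting the maximum cuts of a graph $(\mathcal V,\mathcal E)$ is #P-hard (Jerrum and Sinclair, 1993). Give each $k\in\mathcal V\cup\mathcal E$ two rows $r_k<r_k'$ and two columns $q_k<q_k'$, ordered as follows.

- *Rows.* List the first rows of the vertices, then the first rows of the edges. Then list the second rows of the vertices in reverse order, and finally the second rows of the edges in reverse order.
- *Columns.* For each vertex $v$ in turn, list $q_v$, then one column for each edge at $v$, and then $q_v'$.

Say that two pairs *interlace* if exactly one element of one pair lies between the elements of the other. Two row pairs interlace exactly when one belongs to a vertex and the other to an edge. The column pairs of a vertex $v$ and an edge $e$ interlace exactly when $v\in e$.

For $x\in\{0,1\}^{\mathcal V\cup\mathcal E}$, let $\sigma_x$ send $(r_k,r_k')$ to $(q_k,q_k')$ if $x_k=0$, and to $(q_k',q_k)$ if $x_k=1$. Two entries $(r,q)$ and $(\tilde r,\tilde q)$ contribute $\frac12\big(1-\operatorname{sgn}(r-\tilde r)\operatorname{sgn}(q-\tilde q)\big)$ inversions. So $\operatorname{inv}(\sigma_x)$ is a multilinear polynomial in $x$ of degree at most two.

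Its coefficient of $x_kx_l$ is $-\frac12\iota_{kl}(r)\,\iota_{kl}(q)$, where

$$\iota_{kl}(r)=\operatorname{sgn}(r_k-r_l)-\operatorname{sgn}(r_k-r_l')-\operatorname{sgn}(r_k'-r_l)+\operatorname{sgn}(r_k'-r_l').$$

This quantity is $\pm2$ for interlacing pairs and $0$ otherwise. Hence, for easily computed integers $n_0$ and $n_k$,

$$\mathrm i^{\operatorname{inv}(\sigma_x)}=\mathrm i^{\,n_0+\sum_kn_kx_k}\prod_{e=\{v,v'\}}(-1)^{x_e(x_v+x_{v'})}.$$

Let $t=2^{|\mathcal V|+1}+1$. Put $(w_k,w_k')=(1,1)$ for a vertex and $(w_k,w_k')=\big(\frac{1+t}2,\frac{1-t}2\big)$ for an edge. Let $W$ have the block

$$\begin{pmatrix}w_k&\mathrm i^{-n_k}w_k'\\1&1\end{pmatrix}$$

on the rows and columns of $k$, and zeros elsewhere. Summing over $x_e$ gives a factor $t$ if $e$ is cut and $1$ otherwise. Thus

$$\operatorname{per}_{\mathrm i}(W)=\mathrm i^{n_0}\sum_{x\in\{0,1\}^{\mathcal V}}t^{\operatorname{cut}(x)}.$$

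This is a Gaussian integer, so it is recovered exactly by rounding. The base-$t$ digits of the sum count the cuts of each size. ∎

### B.2 Proof of Lemma 7

Assume $\ell\ge2$. Let $\omega=e^{\mathrm i\pi/(2\ell)}$ and $\zeta=\omega^4$. Put

$$W'_{ja}=\omega^{-(2j-\ell-1)a}W_{ja},\qquad g_j(k)=\sum_{a=1}^\ell W'_{ja}\zeta^{ak}.$$

Each $g_j(k)$ is an integer polynomial in $\omega$ of degree below $4\ell$. If we treat $\omega$ as a variable, then $\tau_h(g)$ is a polynomial of degree below $4\ell^2$. By interpolation at integers, it is accessible for these complex tables too.

For $|\rho|<1$, summing over all maps $\phi:\{1,\dots,\ell\}\to\{1,\dots,\ell\}$, define

$$f(\rho)=\sum_\phi\prod_jW'_{j,\phi(j)}\prod_{j<k}\big(1-\rho^{k-j}\zeta^{\phi(k)-\phi(j)}\big)^{1/2}=\sum_{h\ge0}\tau_h(g)\rho^h.$$

The second equality is the expansion of $V$ at $z_j=\rho^j\zeta^{\phi(j)}$. Let $L=2^{\ell^2}\ell^\ell\max(1,\max_{j,a}|W_{ja}|)^\ell$. Then $|f|\le L$, and so $|\tau_h(g)|\le L$.

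**The boundary value.** As $\rho\uparrow1$, the terms with non-injective $\phi$ vanish. For $0<|n|<\ell$,

$$(1-\zeta^n)^{1/2}=|1-\zeta^n|^{1/2}\,\omega^n\,e^{-\mathrm i\pi\operatorname{sgn}(n)/4}.$$

For a permutation $\phi$, we have

$$\sum_{j<k}\big(\phi(k)-\phi(j)\big)=\sum_j(2j-\ell-1)\phi(j),\qquad \sum_{j<k}\operatorname{sgn}\big(\phi(k)-\phi(j)\big)=\binom\ell2-2\operatorname{inv}(\phi).$$

Also $\prod_{a<a'}|\zeta^a-\zeta^{a'}|=\ell^{\ell/2}$. Therefore

$$f(1^-)=\ell^{\ell/4}e^{-\mathrm i\pi\ell(\ell-1)/8}\operatorname{per}_{\mathrm i}(W).$$

**Reaching the boundary.** Put $F(s)=f(e^{-s^2})$ for $s>0$, and let $s_0=1/(2\ell)$. We claim that $F$ extends analytically to $|s|\le s_0$, with $|F|\le L$.

On this disc, $w=(k-j)s^2$ satisfies $|w|\le1/(4\ell)$. If $\phi(j)\ne\phi(k)$, then $1-e^{-w}\zeta^{\phi(k)-\phi(j)}$ has no zero, since $|1-\zeta^{\phi(k)-\phi(j)}|\ge4/\ell$ and $|e^{-w}-1|\le1/(2\ell)$. If $\phi(j)=\phi(k)$, then $1-e^{-w}$ is $s^2$ times an analytic function without zeros. In both cases the square root extends analytically from $s>0$ and has modulus at most $2$. This proves the claim, and $F(0)=f(1^-)$.

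Interpolate $F$ at the $M$ nodes $s_n=(1+n/M)s_0/8$, for $1\le n\le M$. By Hermite's contour formula, the error at $0$ is at most

$$L\prod_n\frac{s_n}{s_0-s_n}\le L\,3^{-M}.$$

The Lagrange weights at $0$ are at most $(2M)^M$ in modulus. Each value $F(s_n)=\sum_h\tau_h(g)e^{-hs_n^2}$ is accessible: since $s_n\ge1/(16\ell)$, polynomially many terms suffice. Taking $M=m+\lceil\log_2L\rceil+1$ shows that $F(0)$ is accessible. The last claim of the lemma follows from Lemma 6. ∎

### B.3 Proof of Lemma 8

Let $\chi$ be the given polynomial. Put $\chi_0(y)=\prod_{n=1}^D(y-n)$ and $\chi_t=\chi_0+t(\chi-\chi_0)$. By the fundamental theorem of symmetric polynomials, the value of $F$ at the roots of $\chi_t$ is a polynomial in $t$ of degree at most $d$.

At the points $\frac12,\frac32,\dots,D+\frac12$, the values of $\chi_0$ alternate in sign and have modulus at least $1/4$. Let $t_0=1/(8+8\max|\chi-\chi_0|)$, with the maximum taken over these points. For $0\le t\le t_0$, the polynomial $\chi_t$ has one root in each interval $(n-\frac12,n+\frac12)$.

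Bisection approximates these roots by positive rationals to any polynomial number of bits. By the gradient bound, the value of $F$ at the roots is accessible for rational $t\in[0,t_0]$. We interpolate at $t=nt_0/(d+1)$ for $0\le n\le d$, and evaluate at $t=1$. ∎

### B.4 Proof of Lemma 9

Expand $\det G(Y)=\sum_{|\lambda|\le D}\alpha_\lambda C_\lambda(Y)$, over partitions with at most $\ell$ parts. For $d\le D$, define

$$U_d(v)=\sum_{|\lambda|=d}\frac{\alpha_\lambda C_\lambda(b)}{(v)_\lambda},\qquad \Pi(v)=\prod_{j=1}^\ell\prod_{n=0}^{D-1}\Big(v-\frac{j-1}2+n\Big).$$

Each $(v)_\lambda$ divides $\Pi(v)$. So $\Pi U_d$ is a polynomial of degree at most $\ell D$.

Define $a\in\mathbb C^D$ by the congruence (4). Then (Z3) gives $\alpha_\lambda=C_\lambda(a)/(|\lambda|!\,\gamma_\lambda)$. Pad $a$ and $b$ with zeros to any length $N\ge D+\ell$. By (Z2),

$$d!\,U_d(N/2)=M_d(a,b),$$

where $M_d$ is extended to complex $a$ as a polynomial.

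On $[0,D+1]^D$, the partial derivatives of $M_d(\cdot,b)$ are at most $d\,b_1^d\,(D^2+D)^{d-1}$. So Lemma 8 makes $U_d(N/2)$ accessible. Interpolating $\Pi U_d$ over $\ell D+1$ consecutive values of $N$ makes $U_d(v)$ accessible at every rational $v$ with $\Pi(v)\ne0$.

For $u\ge D+\ell$, every factor of $\Pi\big(\frac{\ell+1}2-u\big)$ is negative. By (3),

$$\mathbb E\det G(S_u^{-1})=\sum_{d=0}^D(-u)^d\,U_d\Big(\frac{\ell+1}2-u\Big), \tag{6}$$

which is therefore accessible. ∎

### B.5 Proof of Lemma 10

Let $K\ge1$ bound the degrees of the $Q_j$. We construct polynomials $G_u$ such that

$$\lim_{u\to\infty}\mathbb E\det G_u(S_u^{-1})=T(Q,b), \tag{7}$$

and then compute the limit by interpolation. Implied constants may depend on $Q$ and $b$, but not on $u$. They serve only to identify the limit and do not enter the running time.

Write $z_j=1/s_j$ for the eigenvalues of $S_u^{-1}$. Fix a smooth function $0\le\psi\le1$ that equals $1$ near $b$ and has compact support in $\{z_1>\dots>z_\ell>0\}$.

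**The eigenvalue density.** The critical points of $X\mapsto\operatorname{tr}(BX\operatorname{diag}(s)X^\top)$ are the signed permutation matrices. By the rearrangement inequality, its minimisers are the diagonal sign matrices. At $X=e^\Omega$, with $\Omega$ skew-symmetric, it equals

$$\sum_jb_js_j+\sum_{j<k}(b_j-b_k)(s_k-s_j)\Omega_{jk}^2+O(\|\Omega\|^3).$$

Laplace's method therefore writes the integral in (2) as a factor independent of $s$, multiplied by

$$e^{-u\sum_jb_js_j}\prod_{j<k}(s_k-s_j)^{-1/2}\,\theta_u(z).$$

Here $\theta_u\to1$ on the support of $\psi$, uniformly and together with all derivatives.

To justify the derivatives, apply the Morse lemma with $s$ as a parameter. After removing $e^{-u\sum_j b_js_j}$ and a power of $u$, each minimiser contributes $\int e^{-\|y\|^2}J(y/\sqrt u,s)\,dy$, where $J$ is smooth and compactly supported in $y$. This can be differentiated under the integral. The rest of the group contributes an exponentially small amount, as do its derivatives in $s$.

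Let $\pi_u(s;\beta)=(u\beta)^us^{u-1}e^{-u\beta s}/\Gamma(u)$ be the Gamma density. Put $\delta_j=(\ell-j)/2$ and $\Phi(z)=V(z)\prod_jz_j^{\delta_j}$. Since $s_k-s_j=s_k(1-z_k/z_j)$, the density of $s$ is

$$c(u)\,\Phi(z)\,\theta_u(z)\prod_j\pi_u(s_j;b_j) \tag{8}$$

for some constant $c(u)$. Both $S_u$ and the Gamma variables concentrate. Integrating (8) against $\psi$ therefore gives $c(u)\Phi(b)\to1$.

**Weights that differentiate.** Define

$$R_j(z)=\frac{Q_j(\beta\partial_\beta-\delta_j)\,\pi_u(1/z;\beta)}{\pi_u(1/z;\beta)}\bigg|_{\beta=b_j}.$$

We have $\beta\partial_\beta\pi_u=u(1-\beta/z)\pi_u$. So $R_j$ is a polynomial in $u$ and $1/z$, of degree at most $K$ in $u$. Its coefficients are rational and computable in polynomial time.

Let $1/\xi$ have density $\pi_u(\cdot\,;1)$. For smooth $f$ with compact support in $(0,\infty)$,

$$\int f(1/s)\,\pi_u(s;\beta)\,ds=\mathbb Ef(\beta\xi).$$

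Applying $\beta\partial_\beta$ to this identity replaces $f$ by $z\partial_zf$. We apply it in each coordinate to the fixed function $\psi\Phi\theta_u$. With independent copies $\xi_j$, this gives

$$\mathbb E\Big[\psi(z)\prod_jR_j(z_j)\Big]=c(u)\,\mathbb E\Big[\Big(\prod_jQ_j(z_j\partial_j-\delta_j)\,(\psi\Phi\theta_u)\Big)(b_1\xi_1,\dots,b_\ell\xi_\ell)\Big].$$

As $u\to\infty$, each $\xi_j\to1$ in probability. Moreover, $(z\partial_z-\delta)(z^\delta f)=z^\delta z\partial_zf$. The right side therefore converges to $T(Q,b)$.

**A single polynomial.** Let $p=2\ell K+2$. Let $G_u$ be the polynomial of degree at most $\ell p$ such that $G_u(0)=1$ and $G_u-R_j$ vanishes to order $p$ at $b_j$, for every $j$. Hermite interpolation computes it in polynomial time. Its coefficients are polynomials in $u$ of degree at most $K$.

On the support of $\psi$,

$$\Big|\prod_jG_u(z_j)-\prod_jR_j(z_j)\Big|=O\big(u^{\ell K}\|z-b\|^p\big).$$

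By (8) and the central moments of the Gamma distribution, $\mathbb E[\psi\|z-b\|^p]=O(u^{-p/2})$. Replacing every $R_j$ by $G_u$ therefore changes the expectation by $O(1/u)$.

It remains to remove $\psi$. The event $\psi(z)\ne1$ has probability $e^{-\Omega(u)}$, by concentration of the sample covariance. Also $\mathbb E[\det G_u(S_u^{-1})^2]=O(u^{2\ell K})$, because (3) and (Z1) show that each fixed moment of $\operatorname{tr}S_u^{-1}$ stays bounded for large $u$. By Cauchy–Schwarz, this event contributes $o(1)$. This proves (7).

**Computing the limit.** Apply Lemma 9 to $G_u$, with $D=\ell^2p$. The coefficients $\alpha_\lambda$ are now polynomials in $u$. By (6),

$$\Pi\Big(\frac{\ell+1}2-u\Big)\,\mathbb E\det G_u(S_u^{-1})$$

agrees with a polynomial in $u$ at all integers $u\ge D+\ell$. By (7), this polynomial has degree at most $\ell D$, and its coefficient of $u^{\ell D}$ is $(-1)^{\ell D}T(Q,b)$. We recover it by interpolation at $\ell D+1$ consecutive integers. ∎

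### B.6 Proof of Lemma 11

Let $Q_j$ interpolate $g_j$ on $\{-h,\dots,h\}$, with degree at most $K=2h$. Take $b_j=\varepsilon^j$ for $0<\varepsilon<1$. Differentiating the series for $V$ term by term gives

$$V(b)\,T(Q,b)=\sum_{\kappa\in\mathbb K}c_\kappa\prod_jQ_j(\kappa_j)\;\varepsilon^{\operatorname{ht}(\kappa)}.$$

Since $|\kappa_j|\le\operatorname{ht}(\kappa)$, the coefficient of $\varepsilon^h$ is $\tau_h(g)$.

Consider the factor $(1-y)^{1/2}$ of $V$, where $y=z_k/z_j$. The operators $z_k\partial_k$ and $z_j\partial_j$ act on it as $\pm y\partial_y$, and the others annihilate it. So it receives at most $2K$ derivatives in the Leibniz expansion. Also, $(y\partial_y)^n(1-y)^{1/2}$ is $(1-y)^{1/2-n}$ times a polynomial of degree at most $n$. Hence

$$T(Q,b)\prod_{j<k}\big(1-\varepsilon^{k-j}\big)^{2K}$$

is a polynomial in $\varepsilon$ of degree at most $2K\ell^3$. Its coefficients are accessible by interpolation at rationals in $(0,1)$.

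Finally, multiply this polynomial by the known series $\prod_{j<k}(1-\varepsilon^{k-j})^{1/2-2K}$. The product is $V(b)T(Q,b)$, whose coefficient of $\varepsilon^h$ is $\tau_h(g)$. ∎
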